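# Learning Changing Switching Dynamics in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

`Fixed-Share` tracks the best of $n$ experts by assuming that they succeed one another at a given rate. Known methods that learn this rate with logarithmic regret on $T$ outcomes are slower than `Fixed-Share` by a factor of at least $\sqrt T$. For switching dynamics with $m$ parameters, discretisation costs a factor $T^{m/2}$.

We give a deterministic online algorithm with only polylogarithmic overhead that learns any fixed number of such parameters, even if they change over time. The dynamics must satisfy a mixing condition, which `Fixed-Share` meets over its whole range of rates. Against parameters that change $k\ge1$ times, with $k$ and $T$ unknown, the regret is $\frac{m(k+1)}2\ln\frac T{k+1}+k\ln\frac Tk+O(k+\ln\ln T)$. This is optimal up to the remainder term. Against `Fixed-Share` with the best constant rate, the regret is at most $\frac12\ln T+\ln2+\varepsilon$.

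## 1 Introduction

A forecaster observes outcomes $x_1,x_2,\ldots$ from a countable set. Before round $t$, each of $n\ge2$ experts $\xi$ announces a distribution $P_\xi(\cdot\mid x^{t-1})$. The forecaster mixes these into a prediction $P(\cdot\mid x^{t-1})$ and is charged $-\ln P(x_t\mid x^{t-1})$. We write $P(x^T)$ for the product of the predicted probabilities, and $\log$ for the binary logarithm.

When different experts are good at different times, a natural benchmark lets the current expert follow a Markov chain. A *schedule* $\mathbf M=(M_1,\ldots,M_{T-1})$ of stochastic matrices defines

$$\mathbb F_{\mathbf M}(x^T)=\sum_{\xi_1,\ldots,\xi_T}\frac1n\prod_{t<T}M_t(\xi_t,\xi_{t+1})\prod_{t\le T}P_{\xi_t}(x_t\mid x^{t-1}).$$

The *regret* against $\mathbf M$ is $\ln(\mathbb F_{\mathbf M}(x^T)/P(x^T))$. `Fixed-Share` [Herbster and Warmuth, 1998] is the constant schedule $(1-\alpha)I+\alpha J$, where $J$ moves to a uniformly chosen different expert. It takes $O(n)$ time per round. Its user, however, must decide how often switches occur and where they lead, and must trust that neither will change. Three lines of work relax these commitments.

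**Exact Mixtures** The Switching Method [Volf and Willems, 1998] integrates over $\alpha$. With Jeffreys' prior its regret against every constant rate is at most $\frac12\ln T+\ln2$, and it takes $O(nT^2)$ time. Koolen and de Rooij [2013] survey this and related models.

**Discretised Mixtures** Monteleoni and Jaakkola [2003] use a grid of $O(\sqrt T)$ rates. The closest predecessor of our work is Theorem 1 of de Rooij and van Erven [2009]. For known $T$ it gives regret $\frac12\ln(T-1)+2.8$ in time $O(nT^{3/2})$. For unknown $T$, their algorithm `Refine-Online` has regret at most

$$\log3\,\big(\tfrac12\ln(T-1)+\ln\ln T\big)+23.1$$

in time $O(nT^{3/2}\log T)$, and they ask whether the factor $\log 3$ can be removed. With $m$ parameters, a grid of the same precision has order $T^{m/2}$ points.

**Restarts** For directly observed sources with piecewise constant parameters, Merhav [1993] identified the optimal redundancy. Shamir and Merhav [1999] attained it with the quadratic-time weighting technique of Willems [1996]. Faster schemes keep fewer restarted copies of a base learner, at the price of a larger regret [György et al., 2012, Veness et al., 2013, Gokcesu and Gokcesu, 2021]. In our problem the switches are hidden, so each copy would itself be one of the expensive mixtures above.

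**Merge-Online** Our algorithm, `Merge-Online`, needs no horizon and takes $nT(\log T)^{O(1)}$ time. It strengthens the theorem of de Rooij and van Erven by competing with a much larger class: several parameters at once, each of which may change. The regret has optimal leading constants, and the factor $\log3$ disappears. These constants are familiar from universal coding. What is new is that they can be attained for hidden dynamics at polylogarithmic overhead.

We count operations on real numbers (arithmetic, comparisons and elementary functions) at unit cost. The exponent of the logarithm is large, and we make no claim of practical speed.

**Outline** Section 2 describes the admissible dynamics, defines an ideal Bayesian mixture and states the main results. Section 3 shows how to predict as well as this mixture without computing it. The longer proofs are in the appendix.

## 2 Switching Dynamics as HMMs

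### 2.1 Forgetful Families

The Dobrushin coefficient $\operatorname{dob}(M)$ of a stochastic matrix is the largest total variation distance between two of its rows.

**Definition 1.** Let $\mathcal M$ be the convex hull of $v$ stochastic matrices, called *moves*, each of which can be applied to a vector in $O(n)$ time. Let $m\ge1$ be its dimension. For $\kappa>0$, we call $\mathcal M$ *$\kappa$-forgetful* if $\operatorname{dob}(\frac12A+\frac12A')\le1-\kappa$ for any two distinct moves $A,A'$.

The identity may be a move, so the definition allows chains that mix arbitrarily slowly.

**Examples**

- `Fixed-Share` has moves $I$ and $J$, with $m=1$ and $\kappa=\frac12$.
- To learn where switches lead, take $I$ together with any fixed number of moves that draw the next expert from a given distribution. Again $\kappa=\frac12$, for every $n$.
- For fixed $n$ and $0<\rho<1/n$, take all matrices $(1-\alpha)I+\alpha B$ with $\alpha\in[0,1]$ and $B$ stochastic with entries at least $\rho$. Here $m=n(n-1)$ and $\kappa=n\rho/2$.

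By Carathéodory's theorem, each $M\in\mathcal M$ is a mixture of $m+1$ moves. Let $\omega$ be the prior that picks $m+1$ moves uniformly and gives them Dirichlet$(\frac12,\ldots,\frac12)$ weights. Given *hazards* $\gamma_t\in[0,1)$, draw $M_1$ from $\omega$. Let $M_{t+1}$ be a fresh draw with probability $\gamma_t$, and equal to $M_t$ otherwise. Averaging $\mathbb F_{\mathbf M}$ over this random schedule gives a hidden Markov model (HMM) $\mathbb S_\gamma$ with a continuum of states.

### 2.2 Regret Bounds

Any i.i.d. probability of $s\ge1$ symbols from an alphabet of size $m+1$ is at most $c_ms^{m/2}$ times their Dirichlet$(\frac12,\ldots,\frac12)$ mixture probability [Krichevsky and Trofimov, 1981]. One may take $c_1=2$ [Willems et al., 1995]. Put $c=\binom v{m+1}c_m$, so that $c=2$ for `Fixed-Share`. The lifting argument of de Rooij and van Erven extends to schedules as follows.

**Lemma 1** (Lifting). *Let $\mathbf M$ take values in $\mathcal M$ and be constant on consecutive segments of lengths $T_0,\ldots,T_k$, of which the first $k$ end at times $t_1,\ldots,t_k$. Then*

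$$\mathbb S_\gamma(x^T)\ge\mathbb F_{\mathbf M}(x^T)\prod_{i=1}^k\gamma_{t_i}\prod_{t<T}(1-\gamma_t)\prod_{i=0}^k\frac1{c\,T_i^{m/2}}.$$

*Proof.* As a function of the weights used in segment $i$, the likelihood is a nonnegative combination of i.i.d. probabilities of sequences of $T_i$ moves. Integrating that segment's matrix against $\omega$ therefore loses at most a factor $cT_i^{m/2}$. Do this for each segment in turn, and multiply by the probability that fresh draws occur exactly after $t_1,\ldots,t_k$. ∎

Section 3 constructs a fast forecaster that is never much worse than $\mathbb S_\gamma$. Mixing over a few hazard sequences then gives our main result. Write

$$\mathcal R(T,k)=\frac{m(k+1)}2\ln\frac{T-1}{k+1}+k\ln\frac{T-1}k,$$

where the last term is zero for $k=0$.

**Theorem 1** (Learning the Switching Dynamics). *Let $\mathcal M$ be $\kappa$-forgetful and $0<\varepsilon\le1$. There is a deterministic forecaster that uses $O(n\log^a(t+1))$ time and memory in round $t$, where $a$ depends only on $m$ and the implied constant on $v,\kappa,\varepsilon$, with the following guarantee. For all $T\ge2$, all experts and all data, its regret against every constant schedule in $\mathcal M$ is at most*

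$$\frac m2\ln(T-1)+\ln c+\varepsilon.$$

*For every $1\le k\le T-2$, its regret against every schedule in $\mathcal M$ with at most $k$ changes is at most*

$$\mathcal R(T,k)+(k+1)(\ln c+3)+2\ln\log(4T)+\ln(1/\varepsilon).$$

Neither bound contains a term in $n$. The main term cannot be improved in general.

**Theorem 2** (Lower Bound). *Suppose that $v=m+1$ and the moves have pairwise disjoint supports. There are experts such that, for all $0\le k\le T-2$, every forecaster has worst-case regret at least $\mathcal R(T,k)-O(k+1)$ against schedules with at most $k$ changes.*

This covers `Fixed-Share` for every $n$. For general $m$ it covers the $m+1$ moves that each jump to one particular expert. Theorem 1 also handles a rate that changes in every round.

**Corollary 1** (Drifting Rates). *For the `Fixed-Share` family, the same forecaster has regret*

$$O\big(\ln T+T^{1/3}(V\ln T)^{2/3}\big)$$

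*against every sequence of rates $\alpha_t\in[0,1]$, where $V=\sum_t|\arcsin\sqrt{\alpha_{t+1}}-\arcsin\sqrt{\alpha_t}|$.*

Baby and Wang [2021] obtain the order $T^{1/3}V^{2/3}$ for exp-concave losses. Here the loss is in general not convex in the rates.

## 3 Compression of the Posterior

The forward algorithm for $\mathbb S_\gamma$ stores a vector of expert weights for every parameter value. We store an upper bound on this vector-valued function that has nearly the same total mass and a short description.

Two ideas keep the description short. First, weight vectors that are updated with the same data usually become proportional, and can then be merged. On individual sequences this can fail, so we place a tiny side bet that pays for the error when it does, in the manner of Shafer and Vovk [2001]. Second, after merging there remains a scalar function of the parameter, with one term for each block of rounds in which the last change may have occurred. These terms lie close to a space of small dimension, so most can be eliminated.

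**Preliminaries** Vectors are rows, and inequalities between them are coordinatewise. The *mass* $|w|$ is the sum of the coordinates of $w$. The diagonal matrix $D_t$ holds the experts' probabilities of $x_t$, slightly inflated so as to be strictly positive (see Section 3.4). A sequence of vectors $w_s\ge0$ started in round $t_0$ is *self-financing* if $|w_{s+1}|\le|w_sD_{t_0+s}|$.

A polynomial is *positive* if it is nonzero and has nonnegative coefficients, which may be vectors or matrices. Its truncation to total degree $d$ is written $[\,\cdot\,]_d$. Set

$$\eta_t=\frac\varepsilon{8t(t+1)},\qquad\lambda_t=\lceil K\ln(t+1)\rceil,\qquad\delta_t=e^{-\lambda_t}.$$

A quantity is *moderate* if it is bounded by a polynomial in $t$ and $\lambda_t$ that does not depend on $K$, $n$ or the data. Only finitely many such polynomials occur below. We choose the constant $K$ so large that **every moderate quantity is at most $1/\delta_t$**.

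We interpolate on product grids of Chebyshev nodes. For the $N$ zeros $\zeta$ of the Chebyshev polynomial $\mathsf T_N$, the Lagrange basis is $\frac1N(1+2\sum_{0<i<N}\mathsf T_i(\zeta)\mathsf T_i(x))$. In at most $m$ variables, each basis polynomial is thus bounded by $2^m$ on the cube.

### 3.1 Cells and Blocks

Divide the parameter space into *charts*, according to the $m+1$ moves chosen and the move $A_0$ with the largest weight. Up to a null set, a chart consists of the matrices

$$M_z=\frac{A_0+\sum_{j=1}^mz_jA_j}{\sigma(z)},\qquad\sigma(z)=1+\sum_jz_j,\qquad z\in(0,1]^m.$$

On it, $\omega$ has density proportional to $\sigma^{-(m+1)/2}\prod_jz_j^{-1/2}$.

Let $\kappa_1=\kappa/(m(m+1))$ and $h=1/\lceil50/\kappa_1\rceil$. The numbers $1,e^{-h},e^{-2h},\ldots$ are called *levels*. A *cell* is a box whose $j$-th side is either $(e^{-h}\bar z_j,\bar z_j]$ (*active*) or $(0,\bar z_j]$ (*frozen*), where $\bar z_j$ is a level. Within a cell the algorithm rounds frozen coordinates up to $\bar z_j$. All its functions therefore depend only on the active coordinates.

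In round $t$ each chart has a *corner* $(0,a_t]^m$, where $a_t$ is the largest level not exceeding $\eta_t/m$. Whenever the corner shrinks, the part it releases is cut into cells whose frozen sides are $(0,a_t]$. In round 1 everything outside the corner is released. Each released cell has an active side, so $|\bar z|>\eta_t/m$.

Cells other than corners process the data in blocks. For a block opening in round $t_0$, write $\lambda=\lambda_{t_0}$ and $\delta=\delta_{t_0}$. We first cut each frozen side at all levels down to the largest level not exceeding $\delta$. The subcells inherit the state of their parent. Each then uses the degree and block length

$$d=\lambda/h,\qquad L=\lceil13\lambda/(\kappa_1|\bar z|)\rceil.$$

There are $O(\lambda_t^m)$ cells in round $t$. Let $z^\uparrow$ be $\bar z$ with its active coordinates multiplied by $e$.

**Lemma 2** (Cell Lemma). *The following hold throughout a cell and a block.*

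*(a) In each round $t$ of the block, $m\delta\le\eta_t$. The unrounded matrix is entrywise at most $1+\eta_t$ times the rounded one, and this also holds in corners.*

*(b) $\operatorname{dob}(M_z)\le\delta^{13/L}$.*

*(c) The function $\sigma^L$, and every positive scalar polynomial of degree at most $d$, varies by a factor of at most $1/\delta$.*

*(d) If $s\le L$ and $\sigma^sX$ is a positive polynomial, then $0\le X-\sigma^{-s}[\sigma^sX]_d\le\delta^{20}X(z^\uparrow)$.*

### 3.2 Merging Weight Vectors

Let $\Phi_s(z)=D_{t_0}M_z\cdots D_{t_0+s-1}M_z$. Then $\sigma^s\Phi_s$ is a positive polynomial.

Clark et al. [1999] showed that the relative entropy between two filters is a supermartingale. We combine this idea with the inequality

$$\mathrm{KL}(pM\,\|\,p'M)\le\operatorname{dob}(M)\,\mathrm{KL}(p\,\|\,p')\tag{1}$$

of Cohen et al. [1993] to obtain an explicit bet.

**Lemma 3** (Forgetting Lemma). *Fix $z$ in the cell and nonzero vectors $0\le w_0\le w_0'$. Let $w_s=w_0\Phi_s(z)$ and $w'_s=w'_0\Phi_s(z)$, with normalisations $p_s$ and $p_s'$. Then the vectors defined coordinatewise by*

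$$B_s=\delta^{-13s/L}\,|w_s|\,\big(p_s\ln(p_s/p'_s)-p_s+p'_s\big)$$

*are self-financing, and $|w_L|\,\|p_L-p'_L\|_1\le\delta^6(|w_L|+|B_L|)$.*

Placing this bet at a few interpolation nodes covers the whole cell.

**Lemma 4** (Merging Lemma). *Let $u$ be a positive vector polynomial of degree at most $d$, and let $r\ge u(\bar z)$ have mass 2. Put*

$$X_s=\sigma^{-s}[\sigma^su\Phi_s]_{2d},\qquad R_s=\sigma^{-s}[\sigma^sr\Phi_s]_d.$$

*With $n\operatorname{poly}(\lambda)$ operations per round one can compute a self-financing sequence $V_s$ and, at the end of the block, a nonzero vector $E\ge0$. Neither depends on $z$, they satisfy $|V_0|\le\delta^3$ and $|E|\le|V_L|$, and throughout the cell*

$$u\Phi_s\le X_s+V_s\quad(s\le L),\qquad u\Phi_L\le\frac{|X_L|}{|R_L|}R_L+E.$$

### 3.3 Pruning the Scalar Factor

In this subsection $\lambda=\lambda_t$ and $\delta=\delta_t$ refer to the current round. Rescale the active sides of a cell affinely to $[-1,1]$. Lipschitz constants refer to the maximum norm in these coordinates, and $\operatorname{avg}$ denotes the $\omega$-average over the cell.

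A function is *tame* if it is positive on the cube and extends holomorphically, with positive real part, to the points whose coordinates are all within $1/(4\lambda)$ of $[-1,1]$. An *exponent* is a polynomial of degree $O(\lambda^2)$ with a moderate Lipschitz constant. A *short list* is a nonzero function $G=\sum_ia_ie^{\ell_i}$ with $\operatorname{poly}(\lambda)$ terms, weights $a_i\ge0$ and exponents $\ell_i$.

A ball of radius $\rho\le1$ around a point of the cube has relative prior mass $\Omega(\rho^m)$. If $\ln G$ has a moderate Lipschitz constant, as it does for a short list, then $\max G/\operatorname{avg}G$ is moderate. In particular,

$$\max G\le\operatorname{avg}G/(2\delta).\tag{2}$$

**Lemma 5** (Integration Lemma). *Each of the following takes $\operatorname{poly}(\lambda)$ operations.*

*(a) Given a tame $f$ that can be evaluated in $\operatorname{poly}(\lambda)$ operations, find an exponent $\ell$ with Lipschitz constant $\operatorname{poly}(\lambda)$ such that $f\le e^\ell\le(1+\delta^5)f$.*

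*(b) Given an exponent $\ell$, compute $\operatorname{avg}e^\ell$, and the prior mass of the cell, to relative error $\delta^{40m}$.*

**Lemma 6** (Pruning Lemma). *Starting from a positive constant, one can maintain a short list $G$ under passage to subcells and under the following update, performed at most once per round. Given tame $f,g$ as in Lemma 5, put $G^*=fG+g$ and replace $G$ by a function $G'$ with*

$$G^*\le G'\le G^*+\delta^4\max G^*.$$

*An update takes $\operatorname{poly}(\lambda)$ operations.*

Pruning and merging are established devices in changepoint filtering; see for example Yang et al. [2026]. Here we need a guarantee on every sequence. We eliminate terms by Carathéodory's method, as in the recombination of Litterer and Lyons [2012]. The number of terms is bounded by the determinant argument used for the eluder dimension [Russo and Van Roy, 2013].

### 3.4 The Online Algorithm

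The algorithm keeps a vector-valued function $H$ on the parameter space, called its *holdings*. Initially $H$ is the uniform probability vector everywhere. A corner holds a single vector, which is multiplied by $D_tM_{\bar z}$ in round $t$. After each round every cell receives the same *deposit*, a vector that accounts for fresh draws of the parameter. Corners simply add it to their vector. The other cells proceed as follows.

**Opening a Block** The cell starts from a *core*

$$G_1u_1+G_2u_2+y_0.$$

Here $u_1,u_2$ are positive vector polynomials of degree at most $d$ with $|u_j(\bar z)|=1$, and $y_0\ge0$ is a nonzero constant vector. The function $G_1$ is maintained by Lemma 6. The function $G_2$ is a constant, or a constant times the $\sigma^{-L}$ of the preceding block. A newly released cell obtains its core by splitting the corner's vector into three equal parts.

Apply Lemma 4 to $u_1$ and to $u_2$, with the common reference $r=u_1(\bar z)+u_2(\bar z)$. This gives $X_{j,s}$, $V_{j,s}$, $E_j$ and a common $R_s$. Using (2) and Lemma 5, compute numbers $\bar G_j$ with

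$$\max G_j\le\bar G_j\le\operatorname{avg}G_j/\delta.$$

**Within a Block** Let $y_s$ be the deposit after $s$ rounds of the block. Define $N_0=y_0$ and $N_s=N_{s-1}D_{t_0+s-1}M_z+y_s$. The cell stores only the truncation $Y_s=\sigma^{-s}[\sigma^sN_s]_d$ and the vector $N_s(z^\uparrow)$. Its holdings are

$$H=\sum_{j=1}^2\big(G_jX_{j,s}+\bar G_jV_{j,s}\big)+Y_s+\delta^{20}N_s(z^\uparrow).\tag{3}$$

**Closing a Block** When $s=L$, replace (3) by

$$\Big(\sum_jG_j\frac{|X_{j,L}|}{|R_L|}\Big)R_L\;+\;Y_L\;+\;\Big(\sum_j\bar G_jE_j+\delta^{20}N_L(z^\uparrow)\Big).\tag{4}$$

These three terms form the next core. The new $u_1$ and $u_2$ are the normalised polynomials $\sigma^LR_L$ and $\sigma^LY_L$. The coefficient of the new $u_1$ has the form $fG_1+g$, where $g$ is the term containing $G_2$. Lemma 6 turns it into the new $G_1$.

**One Round** Round $t$ consists of four steps.

1. Compute a vector $w$ with $\int H\,d\omega\le w\le(1+\eta_t)\int H\,d\omega$. Predict with expert weights $w/|w|$.
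2. Let $q_t$ be the probability thus given to $x_t$. Set $D_t(\xi,\xi)=P_\xi(x_t\mid x^{t-1})+\eta_tq_t$, and advance all cells without a deposit.
3. Estimate $\int H\,d\omega$ again as in step 1, and deposit $\gamma_t/(1-\gamma_t)$ times the estimate.
4. Using precision $\lambda_{t+1}$, close the finished blocks, shrink the corners and open new blocks.

**Theorem 3** (Online Compression). *For any hazards $\gamma_t\in[0,1)$, this forecaster uses $n\operatorname{poly}(\lambda_t)$ time and memory in round $t$. For all $T$ and $x^T$,*

$$P(x^T)\ge e^{-\varepsilon}\,\mathbb S_\gamma(x^T).$$

`Merge-Online` is a Bayesian mixture of such forecasters. Its hazards and weights are given in the proof of Theorem 1.

## 4 Conclusion

The parameters of forgetful switching dynamics can be learned, and followed as they change, with optimal leading regret at polylogarithmic overhead. For `Fixed-Share` with a constant rate, this improves both regret bounds of de Rooij and van Erven [2009], and lowers the running time from order $nT^{3/2}$ to nearly $nT$. The same algorithm competes with piecewise constant and drifting rates.

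**Future Research** We have not optimised the exponent of the logarithm or analysed rounding errors, and a practical version would need both. We do not know whether constant overhead is possible. Definition 1 also excludes families in which a group of experts mixes quickly internally but is left arbitrarily rarely. The cost of learning such dynamics remains open.

## A Proofs

**Cell Lemma (Lemma 2)** Since $|\bar z|\le m\le1/\kappa_1$, we have $|\bar z|L\le14\lambda/\kappa_1\le d$.

(a) Because $|\bar z|>\eta_{t_0}/m$, the quantities $t_0+L$ and $m/\eta_{t_0+L}$ are moderate at time $t_0$. This gives $m\delta\le\eta_t$. Rounding increases the numerator of $M_z$, and it increases $\sigma\ge1$ by at most $\eta_t$.

(b) Let $z_j$ be the largest coordinate. Then $M_z$ contains $\frac12A_0+\frac12A_j$ with weight $2z_j/\sigma\ge|\bar z|/(m(m+1))$. The Dobrushin coefficient is convex and at most 1, so $\operatorname{dob}(M_z)\le1-\kappa_1|\bar z|\le e^{-13\lambda/L}$.

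(c) The two factors are at most $e^{h|\bar z|L}$ and $e^{hd}=e^\lambda$, respectively.

(d) A monomial of degree above $d$ is at most $e^{-d}$ times its value at $z^\uparrow$. Moreover $\sigma(z)\ge1$ and, since $\kappa_1\le\frac12$,

$$e^{-d}\sigma(z^\uparrow)^s\le e^{-d+e|\bar z|L}\le e^{-(50-14e)\lambda/\kappa_1}\le\delta^{20}.\qquad∎$$

**Forgetting Lemma (Lemma 3)** The support of $p_s$ lies in that of $p_s'$. With the convention that $p\ln(p/p')=0$ for $p=0$, the vector $B_s$ is finite and nonnegative. Its mass is $\delta^{-13s/L}|w_s|\,\mathrm{KL}(p_s\|p'_s)$.

Write $D=D_{t_0+s}$, $q=|p_sD|$ and $q'=|p'_sD|$. Expanding the logarithm gives

$$\big|(p_s\ln(p_s/p_s')-p_s+p_s')D\big|=q\,\mathrm{KL}\Big(\frac{p_sD}q\Big\|\frac{p_s'D}{q'}\Big)+\Big(q\ln\frac q{q'}-q+q'\Big).$$

The last bracket is nonnegative. By (1) and Lemma 2(b), the first term is at least $q\,\delta^{-13/L}\mathrm{KL}(p_{s+1}\|p'_{s+1})$. As $|w_{s+1}|=q|w_s|$, we get $|B_sD|\ge|B_{s+1}|$.

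Finally, Pinsker's inequality gives $\|p_L-p'_L\|_1\le\delta^6+\delta^{-6}\mathrm{KL}(p_L\|p_L')$. Multiply by $|w_L|$ and use $|w_L|\,\mathrm{KL}(p_L\|p'_L)=\delta^{13}|B_L|$. ∎

**Merging Lemma (Lemma 4)** The sequence $g_s=r\Phi_s(z^\uparrow)$ is self-financing. On the cell we have $u\le r$ and $[\sigma^su\Phi_s]_{2d}\ge u[\sigma^s\Phi_s]_d$. Lemma 2(d) therefore gives

$$0\le u\Phi_s-X_s\le\delta^{20}g_s,\qquad0\le r\Phi_s-R_s\le\delta^{20}g_s.\tag{5}$$

The truncations are nonzero, because the $D_t$ have positive diagonals and $A_0$ is stochastic.

Define $\operatorname{res}(a,b)=a-(|a|/|b|)b$. Take the Chebyshev grid of the cell with $3d+1$ nodes per active coordinate. At each node $\zeta$, apply Lemma 3 with $w_0=u(\zeta)$ and $w_0'=r$, obtaining $w_s^\zeta$ and $B_s^\zeta$. Note that $|B_0^\zeta|\le|w_0|\ln(2/|w_0|)\le1$.

At a node, abbreviate $w=w_L$, $w'=w'_L$, $X=X_L$ and $R=R_L$. Then

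$$\operatorname{res}(X,R)-\operatorname{res}(w,w')=(X-w)-(|X|-|w|)\frac R{|R|}-|w|\Big(\frac R{|R|}-\frac{w'}{|w'|}\Big).$$

The last bracket has norm at most $2\|R-w'\|_1/|w'|$, and $|w|\le|w'|$. By (5), the whole expression has norm at most $4\delta^{20}|g_L|$. Lemma 3 now yields

$$\|\operatorname{res}(X_L,R_L)(\zeta)\|_1\le\delta^6\,|w_L^\zeta+B_L^\zeta+g_L|.\tag{6}$$

The function $\sigma^{2L}|R_L|\operatorname{res}(X_L,R_L)$ is a vector polynomial of degree at most $3d$. By Lemma 2(c), the prefactor $\sigma^{2L}|R_L|$ varies by a factor of at most $\delta^{-2}$. Interpolation thus shows that, throughout the cell,

$$\operatorname{res}(X_L,R_L)\le E':=2^m\delta^{-2}\sum_\zeta\operatorname{abs}\big(\operatorname{res}(X_L,R_L)(\zeta)\big),$$

where $\operatorname{abs}$ acts coordinatewise. Put

$$E=E'+\delta^{20}g_L,\qquad V_s=2^m\delta^4\sum_\zeta(w_s^\zeta+B_s^\zeta+g_s)+\delta^{20}g_s.$$

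Both claimed inequalities follow from (5), and $|E|\le|V_L|$ follows from (6). The ratio $|V_0|/\delta^4$ is moderate, so $|V_0|\le\delta^3$. ∎

**Integration Lemma (Lemma 5)** (a) If a holomorphic function has positive real part on a disc of radius $\rho$, its logarithmic derivative at the centre is at most $2/\rho$ in modulus. Hence $\ln f$ has partial derivatives $O(\lambda)$ when all coordinates are within $1/(8\lambda)$ of $[-1,1]$, and $\ln f-\ln f(0)=O(\lambda)$ there.

This neighbourhood contains the Bernstein ellipse with parameter $\varrho=1+1/(8\lambda)$. A holomorphic function bounded by $C$ in that ellipse is within $2C\varrho^{-N}/(\varrho-1)$ of a polynomial of degree $N$ on $[-1,1]$ [Trefethen, 2013, Theorem 8.2]. Interpolating one coordinate at a time loses only a factor polynomial in $N$. So $N=O(\lambda^2)$ gives an interpolant within $\delta^5/4$ of $\ln f$. Add $\delta^5/4$ to obtain $\ell$. Markov's inequality for polynomials bounds its Lipschitz constant by $O(N^2\lambda)$.

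(b) We use two standard facts [Basu et al., 2006, Chapters 11 and 14]. For a fixed number of real variables, quantifiers can be eliminated with polynomially many operations. A cylindrical decomposition adapted to a given set, with formulas for its cells, can be computed at polynomial cost as well. The *size* of a semialgebraic function is the length of a quantifier-free formula for its graph, with polynomials written densely.

*Claim. For fixed $m$, a semialgebraic $F:[-1,1]^m\to[-1,1]$ of size $S$ can be integrated to error $e^{-\Lambda}$ in $\operatorname{poly}(S,\Lambda)$ operations.*

The proof uses meshes that shrink geometrically towards singularities, as in the analytic parametrisation of semialgebraic sets (see Binyamini and Novikov [2019]).

*Step 1: a universal quadrature rule.* Call $\varphi:(0,1)\to[-1,1]$ *regular* if it extends holomorphically to the strip $0<\operatorname{Re}y<1$ and satisfies a nontrivial equation $\sum_{i\le S}a_i(y)\varphi(y)^i=0$. Here the $a_i$ are polynomials of degree at most $S$, and the nonzero ones have no root in the strip.

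Fix $y_0\in(0,1)$ and let $\rho=\min(y_0,1-y_0)$. On the disc $|y-y_0|\le\rho/2$, each nonzero $|a_i|$ is within a factor $2^S$ of $|a_i(y_0)|$. Two given nonzero terms $|a_i(y_0)|C^i$ are within a factor $(S+1)4^S$ of each other only for $\ln C$ in an interval of length $O(S)$. Some $C$ with $1<C\le e^{O(S^3)}$ avoids all these intervals. For this $C$, one term exceeds the sum of the others everywhere on the disc, so $|\varphi|\ne C$ there. As $|\varphi(y_0)|\le1$, we conclude that $|\varphi|<C$ on the disc.

Thus a Taylor polynomial of degree $O(S^3+\Lambda)$ approximates $\varphi$ to within $e^{-\Lambda}/4$ for $|y-y_0|\le\rho/4$. Apart from length $e^{-\Lambda}/2$, we can tile $(0,1)$ by $O(\Lambda)$ intervals of this kind. On each, use the interpolatory rule at Chebyshev nodes (Fejér's rule), whose weights are positive. This gives one rule with $\operatorname{poly}(S,\Lambda)$ nodes that has error at most $e^{-\Lambda}$ for every regular $\varphi$.

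*Step 2: breakpoints.* Write the argument of $F$ as $(x,y)$ with $y$ scalar, and fix $x$. Let $Q_i(y,w)$ be those polynomials in the formula for $w=F(x,y)$ that do not vanish identically for this $x$. The graph has empty interior, so it lies in the zero set of $Q=\prod_iQ_i$.

Call a complex $y$ *critical* in either of two cases:

- it is a root of a nonzero coefficient of some $Q_i$, viewed as a polynomial in $w$;
- for every $\rho>0$ there is a $y'$ within $\rho$ of $y$ such that $Q(y',\cdot)$ has two distinct roots within $\rho$ of each other.

A critical value that is not of the first kind is a zero of the discriminant of the square-free part of $Q$. So there are finitely many. The *breakpoints* are $\pm1$, the discontinuities of $F(x,\cdot)$, and the real parts of critical values that lie in $[-1,1]$.

On the vertical strip between consecutive breakpoints $a<b$, the distinct roots of $Q$ are locally bounded and separated. The strip is simply connected, so they are holomorphic functions on it. The continuous function $F(x,\cdot)$ follows one of them. That root annihilates $Q$, and hence one of the $Q_i$. So $F(x,\cdot)$ is regular once $(a,b)$ is rescaled to $(0,1)$.

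*Step 3: induction on $m$.* The statement that $y$ is a breakpoint for $x$ is a formula of polynomial size with a fixed number of quantified variables. Quantifier elimination and cylindrical decomposition divide the range of $x$ into polynomially many sets. On each, the breakpoints are polynomially many functions of polynomial size.

By Step 1, $\int F(x,y)\,dy$ is within $2e^{-\Lambda}$ of a combination, with bounded weights, of polynomially many functions

$$\tfrac12\big(b(x)-a(x)\big)\,F\big(x,\;a(x)+s(b(x)-a(x))\big).$$

Here $s$ is a quadrature node, and each function is extended by zero outside its set. Each is bounded by 1 and, by quantifier elimination, has polynomial size. Integrate them separately by induction, increasing $\Lambda$ by the logarithm of their number plus a constant. The depth $m$ is fixed, which proves the claim.

*Step 4: application.* By bisection and quantifier elimination, find $\mu$ with $\max\ell\le\mu\le\max\ell+1$. The argument for (2) gives $\operatorname{avg}e^{\ell-\mu}\ge\delta$. Replace $e^{\ell-\mu}$ by zero where $\ell-\mu<-50m\lambda$, and elsewhere by a Taylor polynomial of degree $O(\lambda)$ in $\ell-\mu$. The error is at most $\delta^{50m}$.

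Now substitute $z_j=y_j^2$ in the unrounded coordinates and rescale the resulting box to the cube. The prior density becomes a known multiple of $\sigma^{-(m+1)/2}$, which is semialgebraic and lies between positive constants. The claim with $\Lambda=50m\lambda$ gives both required quantities. ∎

**Pruning Lemma (Lemma 6)** We first bound the dimension.

*Claim. Let $\ell_1,\ldots,\ell_q\le0$ be exponents with $\ell_i\le\ell_j+6\lambda$ for $i<j$. Then all $e^{\ell_i}$ are uniformly within $\delta^{20m}$ of a linear space of dimension at most $q_0=\operatorname{poly}(\lambda)$, where $q_0$ does not depend on $q$.*

Let $b=(20m+6)\lambda$ and $S_i=\{x:\ell_j(x)\ge-b\text{ for all }j\ge i\}$. These sets increase with $i$, and $e^{\ell_i}<\delta^{20m}$ outside $S_i$. We may ignore indices with empty $S_i$. For the others, $|\ell_i|\le1/\delta$ on the cube, by the Lipschitz bound.

The exponents lie in the space interpolated by a Chebyshev grid with $\nu=\operatorname{poly}(\lambda)$ nodes. Let $U=6\lambda\nu$. Scan the indices in order and form groups. Index $j$ joins the current group unless some member $i$ has $\ell_i(x)<-b\sqrt U$ at some $x\in S_j$. In that case record the next pair $(\psi_r,x_r)=(\ell_i,x)$, and let $j$ open a new group. By construction,

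$$\psi_r(x_r)^2>Ub^2,\qquad\psi_r(x_s)^2\le b^2\quad(s<r).$$

Suppose that $U$ pairs are recorded. On the polynomial space define the quadratic forms

$$Q_r(\psi)=\frac{\delta^2}\nu\sum_\zeta\psi(\zeta)^2+\sum_{s\le r}\psi(x_s)^2.$$

For $r\le U$ we have $Q_{r-1}(\psi_r)\le1+(r-1)b^2\le\psi_r(x_r)^2$. Hence

$$\frac{\det Q_r}{\det Q_{r-1}}=1+\sup_{\psi\ne0}\frac{\psi(x_r)^2}{Q_{r-1}(\psi)}\ge2.$$

On the other hand, interpolation gives $\psi(x)^2\le4^m\nu^2\delta^{-2}Q_0(\psi)\le\delta^{-3}Q_0(\psi)$. So $Q_U\le\delta^{-4}Q_0$, and $2^{6\lambda\nu}\le e^{4\lambda\nu}$, which is false. There are therefore at most $U$ groups.

If a group ends at $j$, its members satisfy $-b\sqrt U\le\ell_i\le0$ on $S_j$, and $e^{\ell_i}<\delta^{20m}$ outside $S_j$. Each $e^{\ell_i}$ is thus within $\delta^{20m}$ of $\mathbf 1_{S_j}$ times a Taylor polynomial of degree $O(b\sqrt U)$ in $\ell_i$. These approximations lie in a space of dimension $\operatorname{poly}(\lambda)$ for each group. This proves the claim.

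*The update.* Order the terms of $G$ by age. We maintain the invariants

$$\sum_ia_i\le t,\qquad e^{\ell_i}\le G,\qquad\ell_i\le\ell_j+6\lambda\quad(i<j).$$

First multiply every $e^{\ell_i}$ by the approximation of $f$ from Lemma 5(a). This preserves the invariants. Call the result $G^\circ$. Compute $\mu$ with $\frac12\operatorname{avg}G^\circ\le\mu\le\operatorname{avg}G^\circ$. By (2), the functions $F_i=\delta e^{\ell_i}/\mu$ are at most 1, so the claim applies to them.

If the list has $q\ge q_0+2$ terms, we remove one as follows. Compute the matrix $\Gamma$ of averages $\operatorname{avg}F_iF_j$ to entrywise error $\delta^{40m}$. By the claim, there is a $\beta\ne0$ with $\sum_i\beta_i=0$ and $\|\sum_i\beta_iF_i\|_\infty\le\delta^{20m}\|\beta\|_1$. So $\Gamma-\delta^{39m}I$ is not positive definite on the hyperplane $\sum_i\beta_i=0$. Symmetric Gaussian elimination finds a nonzero $\beta$ in that hyperplane on which this form is nonpositive. Scale it so that $\max_i\beta_i=\|\beta\|_\infty=1$.

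Then $F=\sum_i\beta_iF_i$ satisfies $\operatorname{avg}F^2\le2q\delta^{39m}\le\delta^{38m}$, and $F$ is $1/\delta$-Lipschitz. If $|F|$ exceeded $\delta^{10}$ anywhere, it would exceed $\delta^{10}/2$ on a ball of radius $\delta^{11}/2$. That would give $\operatorname{avg}F^2\ge\delta^{21+11m}>\delta^{38m}$. Hence $|F|\le\delta^{10}$.

Replace the weights $a$ by $a-\theta\beta$, where $\theta=\min_{\beta_i>0}a_i/\beta_i\le t$. They remain nonnegative with the same sum, and one of them vanishes. Delete that term. The function changes by at most $t\delta^9\mu\le\delta^5\mu$.

Finally append, with weight 1, the approximation from Lemma 5(a) of the tame function $g+2\delta^5\mu$. The result satisfies

$$G^*\le G^\circ+g\le G'\le(1+\delta^5)G^*+4\delta^5\mu\le G^*+\delta^4\max G^*.$$

The invariants persist, because $G'\ge G^\circ$ and every old $e^{\ell_i}$ is at most $\mu/\delta$, which is at most $\delta^{-6}$ times the new term. Each exponent is a sum of at most $t$ polynomials with Lipschitz constant $\operatorname{poly}(\lambda)$. Taking $q_0$ nondecreasing in $\lambda$, the list never has more than $q_0+2$ terms. Passing to a subcell only adds coordinates on which no term depends. ∎

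**Online Compression (Theorem 3)** *Tameness and cost.* Let $\lambda$ be the precision of a block. On the complex neighbourhood in the definition of tameness, each active coordinate has

$$|\operatorname{Im}z_j|\le h\bar z_j/(8\lambda),\qquad\operatorname{Re}z_j\ge\bar z_j/2.$$

A positive polynomial of degree at most $id$, for $i=1,2$, is therefore nonzero there, with argument at most $i/4$ in modulus. Since $|\bar z|L\le d$, the argument of $\sigma^s$ is at most $\frac18$ in modulus for $s\le L$. The same bound holds for $G_2$. The functions $f,g$ arising from (4) thus have argument at most $\frac34+\frac18+\frac18<\frac\pi2$ in modulus. They are tame, and remain so when $\lambda$ grows.

The integral of (3) is a combination, with known nonnegative vector coefficients, of the cell's prior mass and $\operatorname{poly}(\lambda)$ scalar integrals. Each integrand is $1$, $G_1$ or $G_2$, times $\sigma^{-s}$ and a monomial of degree at most $2d$. Lemma 5, at the current precision, supplies the estimates in steps 1 and 3. The truncated polynomials are updated by multiplying by $D_t\sigma M_z$ and truncating again. Summing over the cells gives the stated cost.

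*Domination.* Let $W_1$ be the uniform vector. For each unrounded parameter, with matrix $M$, define

$$W_{t+1}^-=\frac{W_tD_tM}{1+\eta_t},\qquad W_{t+1}=W^-_{t+1}+\frac{\gamma_t}{1-\gamma_t}\int W^-_{t+1}\,d\omega.$$

This is a rescaling of the forward recursion of $\mathbb S_\gamma$, with inflated likelihoods. Therefore

$$\mathbb S_\gamma(x^T)\le\Big|\int W_{T+1}\,d\omega\Big|\prod_{t\le T}(1+\eta_t)(1-\gamma_t).\tag{7}$$

We show by induction that the holdings and every new core dominate $W$, and that every deposit dominates the corresponding term in the recursion. By Lemmas 4 and 2(d), the holdings (3) dominate

$$(G_1u_1+G_2u_2)\Phi_s+N_s,\tag{8}$$

both before and after the latest deposit is included. By Lemma 2(a) and the induction hypothesis, (8) without that deposit dominates $W^-_{t+1}$. The same holds for the vector in a corner. The deposit of step 3 is therefore large enough, and afterwards (8) dominates $W_{t+1}$. When a block closes, (4) also dominates (8), and Lemma 6 only increases it. This completes the induction.

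If $q_t=0$ in some round, domination shows that $\mathbb S_\gamma(x^t)=0$. The theorem is then trivial from that round on, whatever is predicted. So we may assume that all $q_t>0$, which makes the diagonal of $D_t$ positive.

*Mass.* Let $Z_t=|\int H\,d\omega|$ at the start of round $t$. Without deposits, each term of (3) is self-financing, since truncation only removes mass. The mass after step 2 is thus at most $(1+2\eta_t)q_tZ_t$.

A deposit $y$ adds mass at most $(1+\delta^{20})|y|$ at each parameter value. By Lemma 2(a), step 3 multiplies the mass by at most $(1+\eta_t)^2/(1-\gamma_t)$.

In step 4, write $\delta=\delta_{t+1}$. Passing from (3) to (4) does not increase the mass. The new polynomials satisfy $\delta\le|u_j|\le1$ by Lemma 2(c). In terms of the new $G_1$, Lemma 6 therefore adds average mass at most

$$\delta^4\max G_1\le\delta^2\operatorname{avg}(G_1|u_1|).$$

The side bets of the next block add $\bar G_j|V_{j,0}|\le\delta\operatorname{avg}(G_j|u_j|)$. Closing and opening thus each cost a factor of at most $1+\delta\le1+\eta_t$.

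Altogether $Z_1\le e^{\eta_1}$ and $Z_{t+1}\le e^{6\eta_t}q_tZ_t/(1-\gamma_t)$. With (7) and domination this gives

$$\mathbb S_\gamma(x^T)\le e^{8\sum_t\eta_t}\prod_{t\le T}q_t\le e^\varepsilon P(x^T).\qquad∎$$

**Learning the Switching Dynamics (Theorem 1)** Define the hazards

$$\gamma_t^\infty=\frac\varepsilon{4t(t+1)},\qquad\gamma^j_t=\max\{\gamma^\infty_t,2^{-j}\}\quad(j\ge1).$$

Run the forecaster of Theorem 3 with accuracy $\varepsilon/3$ for each. `Merge-Online` is their Bayesian mixture, with weight $1-\varepsilon/4$ on copy $\infty$ and $\varepsilon/(4j(j+1))$ on copy $j$. Copy $j$ coincides with copy $\infty$ while $2^{-j}\le\gamma_t^\infty$. Only $O(\log(t+1))$ distinct copies have to be kept, which gives the cost bound.

We have $\prod_t(1-\gamma_t^\infty)\ge1-\varepsilon/4\ge e^{-\varepsilon/3}$. Lemma 1 with $k=0$, applied to copy $\infty$, gives the first regret bound.

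For the second, divide the schedule into exactly $k+1$ constant segments. Choose $j\ge1$ with $\frac k{2(T-1)}<2^{-j}\le\frac k{T-1}$, and apply Lemma 1 to copy $j$. The contributions to the regret are as follows.

- The changes cost at most $k\ln\frac{T-1}k+k\ln2$.
- The factors $1-\gamma_t^j\ge(1-\gamma_t^\infty)(1-2^{-j})$ cost at most $\varepsilon/3+2k\ln2$.
- By concavity, the segments cost at most $(k+1)\big(\frac m2\ln\frac{T-1}{k+1}+\ln c\big)$.
- The weight of copy $j$ costs at most $\ln(4/\varepsilon)+2\ln\log(4T)$.
- Theorem 3 costs $\varepsilon/3$.

Add these up, using $3\ln2<3$ and $\ln4+\frac23<3$. ∎

**Lower Bound (Theorem 2)** This is a mutual information argument in the spirit of Merhav [1993]. Let expert $\xi$ predict outcome $\xi$ with certainty. The data then reveal the sequence $Y$ of moves. For any random schedule determined by a variable $\Theta$, the worst-case regret is at least the mutual information $I(\Theta;Y)$.

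Let $s=\lfloor(T-1)/(2k+1)\rfloor$. If $s=0$, then $\mathcal R(T,k)=O(k+1)$ and there is nothing to prove. Otherwise form windows $0,\ldots,2k$ of $s$ transitions each. Choose independent weight vectors $\theta_0,\ldots,\theta_k$, uniform on the part of the simplex where the first move has weight at most $0.3$ (even index) or at least $0.7$ (odd index). The schedule changes from $\theta_{j-1}$ to $\theta_j$ after position $\tau_j$ of window $2j-1$, where the $\tau_j$ are independent and uniform on $\{1,\ldots,s\}$. By independence,

$$I(\Theta;Y)\ge\sum_jI(\theta_j;Y)+\sum_jI(\tau_j;Y).$$

The frequencies in window $2j$ estimate each coordinate of $\theta_j$ with mean squared error at most $1/(4s)$. The Gaussian maximum entropy bound gives $I(\theta_j;Y)\ge\frac m2\ln s-O(1)$.

In window $2j-1$, form the partial sums of $\mathbf 1\{Y_t\text{ is the first move}\}-\frac12$. Let $\hat\tau_j$ be the position of their minimum if $j$ is odd, and of their maximum otherwise. Hoeffding's inequality gives $\Pr(|\hat\tau_j-\tau_j|=i)\le2e^{-0.08i}$. So $\hat\tau_j-\tau_j$ has bounded entropy, and $I(\tau_j;Y)\ge\ln s-O(1)$. Summing and using $s\ge(T-1)/(4k+2)$ completes the proof. ∎

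**Drifting Rates (Corollary 1)** Let $\phi_t=\arcsin\sqrt{\alpha_t}$, and let $\Delta=\pi/(2N)$ for an integer $N\ge2$. Clipping $\phi_t$ to $[\Delta,\pi/2-\Delta]$ does not increase $V$. It lowers the log-probability of any switch pattern by at most $-T\ln\cos^2\Delta=O(T\Delta^2)$.

The logit $u=2\ln\tan\phi$ has derivative $4/\sin2\phi$, which varies by a factor of at most 2 between adjacent grid points $i\Delta$, $0<i<N$. Let $\psi$ be the piecewise linear function of $u$ that equals $i$ at $\phi=i\Delta$. As a function of $\phi$, it is $2/\Delta$-Lipschitz. Draw one uniform $U\in[0,1)$ and round every $\phi_t$ to $\lfloor\psi(\phi_t)+U\rfloor\Delta$. The rounded schedule $\mathbf M'$ has at most $2V/\Delta$ changes in expectation, and each logit is rounded without bias.

A switch indicator $y$ has log-probability $yu-\ln(1+e^u)$, whose second derivative in $u$ is $-\frac14\sin^22\phi$. Rounding thus lowers its expectation by at most $2\Delta^2$. By convexity of the log-sum-exp function, applied to the sum over switch patterns,

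$$\mathbb E\ln\mathbb F_{\mathbf M'}(x^T)\ge\ln\mathbb F_{\mathbf M}(x^T)-O(T\Delta^2).$$

Theorem 1 now bounds the regret by $O\big((1+V/\Delta)\ln T+T\Delta^2\big)$. If $V\ln T\le T$, take $\Delta$ of order $\max\{T^{-1/2},(V\ln T/T)^{1/3}\}$. Otherwise take $N=2$. The rounded schedule is then constant and the regret is $O(T)$, which is within the stated bound. ∎
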